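\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\W}{\mathrm{W}}
\newcommand{\FR}{\mathrm{FR}}

\title{A short analysis of acceleration by operator splitting\\ for Wasserstein--Fisher--Rao gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crucinio and Pathiraja showed that a sequential splitting of the Wasserstein--Fisher--Rao (WFR) gradient flow can approach its target faster than the flow itself. We give simpler proofs of the log-concave and Gaussian forms of this result. Their decay bound relies on a PDE in the step size and on preservation of log-concavity along the scheme. We replace both by Herbst's argument for the target, which their covariance condition makes applicable. This removes the convexity and step size restrictions and improves the rate from $\alpha+1$ to $2\alpha+1$. For Gaussians, the comparison reduces to $\lfloor x\rfloor\le x\le\lceil x\rceil$.
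\end{abstract}

\tableofcontents

\section{Introduction}

Many methods for sampling from a density $\pi\propto e^{-V_\pi}$ on $\R^d$ follow a gradient flow of the Kullback--Leibler (KL) divergence. The Wasserstein (W) flow moves mass by Langevin diffusion, the Fisher--Rao (FR) flow reweights it, and the WFR flow does both at once \cite{LLN}. Algorithms typically alternate the two operations.

Crucinio and Pathiraja \cite{CP} found that the resulting splitting error can speed up convergence. Two statements make this precise. For Gaussians, \cite[Proposition 3.2]{CP} compares both orderings with the exact flow. For a class of $\alpha$-strongly log-concave targets, \cite[Proposition 4.2]{CP} shows under a covariance condition that the W-FR scheme improves on the decay bound $e^{-(\alpha+1)t}$ for the symmetrised KL, and that one small step beats the exact flow. We prove both statements.

The only earlier proofs we know are those of \cite{CP}. They start from PDEs for one split step as a function of its size, derived for the FR-W order through a formal series of Lie commutators. The Gaussian result then comes from perturbed Riccati equations, matrix recursions and a trace expansion. The decay bound requires a Log-Sobolev inequality (LSI) for \emph{every iterate}, in order to control $\KL(\pi\|\cdot)$. This is obtained from preservation of log-concavity, which rests on a Girsanov argument in the companion paper \cite{CP2}.

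Our main observation is that the LSI for the target suffices. Herbst's argument \cite{Ledoux} bounds $\KL(\pi\|\nu)$ by an average of Fisher informations along the geometric path from $\pi$ to $\nu$. The covariance condition says that the largest term in this average is the one at $\pi$, and that term is dissipated by the W flow.

The paper contains the following.
\begin{itemize}
\item One formula covering all three dynamics in the Gaussian case, from which their comparison is read off (Section~\ref{sec:gauss}).
\item A proof of the decay bound, with rate $2\alpha+1$ and without convexity, from one differentiation and Herbst's argument (Section~\ref{sec:general}).
\item The one-step comparison, by the mean value theorem (Section~\ref{sec:general}).
\end{itemize}
Appendix~\ref{app:reg} justifies a Taylor expansion and a differentiation under the integral sign for potentials that are only $C^2$. Appendix~\ref{app:nocov} is a complement that the main proofs do not use. No result of \cite{CP,CP2} is assumed.

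\paragraph*{Notation}
We write $g(\rho)=\log(\rho/\pi)$, $\cI(\rho\|\rho')=\E_\rho|\nabla\log(\rho/\rho')|^2$ and $J(\rho)=\KL(\rho\|\pi)+\KL(\pi\|\rho)$. For a function $w$, $\pi[w]$ is the probability density proportional to $\pi e^w$. Its normalising constant cancels in $J$:
\begin{equation}\label{eq:J}
J(\pi[w])=\E_{\pi[w]}w-\E_\pi w .
\end{equation}
We set $q(x)=1+|x|^2$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $x$.

\section{The WFR PDE and its splittings in logarithmic variables}

The WFR flow started at $\mu_0\propto e^{-V_0}$ solves
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=f_\W(\mu_t)+f_\FR(\mu_t),\qquad
f_\W(\mu)=\nabla\cdot(\mu\nabla g(\mu)),\quad f_\FR(\mu)=-\mu\,\big(g(\mu)-\KL(\mu\|\pi)\big).
\end{equation}
As in \cite{CP}, this equation is taken to be well posed. By a solution we mean positive probability densities, continuous on $[0,\infty)\times\R^d$ and classical for $t>0$, with $\KL(\mu_t\|\pi)$ locally integrable on $[0,\infty)$. We keep the standing assumption of \cite{CP}.

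\begin{assumption}\label{ass:lsi}
The potentials $V_\pi,V_0$ are $C^2$ with bounded Hessians, and $\pi,\mu_0$ each satisfy an LSI. We write the one for $\pi$ as $\KL(\cdot\|\pi)\le\frac1{2\alpha}\cI(\cdot\|\pi)$ and call $1/\alpha$ its constant.
\end{assumption}

An $\alpha$-strongly log-concave density satisfies the LSI with constant $1/\alpha$, and any LSI makes $e^{\kappa q}$ integrable for some $\kappa>0$ \cite[Chapter 5]{BGL}. Since $g(\mu_0)=O(q)$, we have $J(\mu_0)<\infty$.

Let $P_t$ be the Markov semigroup with generator $\cL=\Delta-\nabla V_\pi\cdot\nabla$. The two subflows are
\[
S_\W(t,\rho)=\pi P_t(\rho/\pi),\qquad S_\FR(t,\rho)=\pi[e^{-t}g(\rho)].
\]
Put $T_s\rho=S_\FR(s,S_\W(s,\rho))$. The schemes with step size $\gamma>0$ start from $\nu_0=\eta_0=\mu_0$ and are given by
\[
\nu_{n+1}=T_\gamma\nu_n\quad\text{(W-FR)},\qquad\qquad \eta_{n+1}=S_\W(\gamma,S_\FR(\gamma,\eta_n))\quad\text{(FR-W)}.
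\]
Set $v_t=\log P_t(\rho/\pi)$ and $u_t=e^tg(\mu_t)-\int_0^te^s\,\KL(\mu_s\|\pi)\,ds$. Because $f_\W(\mu)/\mu=\cL g(\mu)+|\nabla g(\mu)|^2$,
\begin{align}
T_t\rho&=\pi[e^{-t}v_t], & \partial_tv&=\cL v+|\nabla v|^2,\label{eq:v}\\
\mu_t&=\pi[e^{-t}u_t], & \partial_tu&=\cL u+e^{-t}|\nabla u|^2.\label{eq:u}
\end{align}
Thus a W-FR step just freezes the coefficient $e^{-t}$ in the equation for $u$ at its initial value.

\begin{lemma}\label{lem:error}
\textbf{Splitting error.} Let Assumption~\ref{ass:lsi} hold, and take $\rho=\mu_0$ and $g=g(\mu_0)$. As $t\downarrow0$,
\[
v_t=g+o(1)\,q,\qquad v_t-u_t=\tfrac12t^2\big(|\nabla g|^2+o(1)\,q\big).
\]
\end{lemma}

This is Taylor's formula for \eqref{eq:v}--\eqref{eq:u}: for smooth data, $v$ and $u$ agree to first order at $t=0$, and their second derivatives differ by $|\nabla g|^2$. The remainder is controlled in Appendix~\ref{app:error}.

\section{Ordering \& convergence speed: Gaussian case}\label{sec:gauss}

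Let $\pi=\mathcal N(m_\pi,C_\pi)$ and $\mu_0=\mathcal N(m_0,C_0)$ be nondegenerate, and put $\Lambda=C_\pi^{-1}$. We describe $\mathcal N(m,C)$ by its errors $E=C-C_\pi$ and $\varepsilon=m-m_\pi$. Let $E_n^\mu,E_n^\nu,E_n^\eta$ be the covariance errors of $\mu_{n\gamma},\nu_n,\eta_n$, and set
\[
\Omega^\mu=(I+2\Lambda)^{-1},\qquad \Omega^\nu=(e^\gamma-1)\big(e^{\gamma(I+2\Lambda)}-I\big)^{-1},\qquad \Omega^\eta=e^{2\gamma\Lambda}\Omega^\nu .
\]
These are the matrices $\Omega,\Omega^\beta,\Omega^\alpha$ of \cite{CP}.

\begin{proposition}\label{prop:gauss}
\textbf{Comparison of the three dynamics.} For all $\gamma>0$ and $n\ge1$:
\begin{enumerate}[label=(\roman*)]
\item If $E_0\succ0$, then $0\prec E_n^\eta\prec E_n^\mu\prec E_n^\nu$. Hence $\|E_n^\eta\|_F<\|E_n^\mu\|_F<\|E_n^\nu\|_F$.
\item If $E_0\prec0$, then $E_n^\eta\prec E_n^\mu\prec E_n^\nu\prec0$. Hence $\|E_n^\eta\|_F>\|E_n^\mu\|_F>\|E_n^\nu\|_F$.
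\item In either case, let $\Pi$ be the orthogonal projection onto the eigenspace of the smallest eigenvalue $\lambda$ of $\Lambda$, and let $z^\bullet=\Pi(I+E_0\Omega^\bullet\Lambda)^{-1}\varepsilon_0$. Then, in $[0,\infty]$ and whenever the right side is not $0/0$,
\[
\lim_{n\to\infty}\frac{\KL(\nu_n\|\pi)}{\KL(\mu_{n\gamma}\|\pi)}=\frac{|z^\nu|^2}{|z^\mu|^2},\qquad
\lim_{n\to\infty}\frac{\KL(\eta_n\|\pi)}{\KL(\mu_{n\gamma}\|\pi)}=\frac{|z^\eta|^2}{|z^\mu|^2}.
\]
\end{enumerate}
\end{proposition}

When $\lambda$ is simple with unit eigenvector $p_1$, as in \cite{CP}, we have $\Pi=p_1p_1^\top$ and recover \cite[Proposition 3.2]{CP}. The variables $E^{-1}$ and $E^{-1}\varepsilon$ below already occur in \cite{CP}, and a similar inversion occurs in \cite[Remark 2.3]{LMTZ}. The saving comes from giving each subflow its own clock.

\begin{proof}
Let $\tau$ and $s$ be the elapsed W time and FR time. All three dynamics have the form $\dot\rho=\dot\tau f_\W(\rho)+\dot sf_\FR(\rho)$, where $(\dot\tau,\dot s)$ is piecewise equal to $(1,1)$, $(1,0)$ or $(0,1)$. Substituting a Gaussian gives the usual moment equations (see \cite[Propositions 2.1--2.2]{LMTZ}),
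\[
\dot E=-\dot\tau(\Lambda E+E\Lambda)-\dot s(I+E\Lambda)E,\qquad
\dot\varepsilon=-\dot\tau\Lambda\varepsilon-\dot s(I+E\Lambda)\varepsilon .
\]
The first has the form $\dot E=AE+EB$ with locally bounded $A,B$. So $E$ stays invertible and, by continuity, keeps its sign. The product rule now gives
\[
d\big(e^{-s}e^{-\tau\Lambda}E^{-1}e^{-\tau\Lambda}\big)=e^{-s}\Lambda e^{-2\tau\Lambda}\,ds,\qquad d\big(e^{-\tau\Lambda}E^{-1}\varepsilon\big)=0 .
\]
Integrating until both clocks show $t=n\gamma$, we find
\begin{equation}\label{eq:gauss}
E_n^{-1}=e^{t}e^{t\Lambda}(E_0^{-1}+M_t)e^{t\Lambda},\qquad
\varepsilon_n=e^{-t}e^{-t\Lambda}(I+E_0M_t)^{-1}\varepsilon_0,\qquad
M_t=\int_0^te^{-s}\Lambda e^{-2\tau(s)\Lambda}\,ds .
\end{equation}
Here $\tau(s)$ equals $\gamma\lceil s/\gamma\rceil$ for W-FR, $s$ for the exact flow, and $\gamma\lfloor s/\gamma\rfloor$ for FR-W. Therefore $M_t^\nu\prec M_t^\mu\prec M_t^\eta$. Inversion reverses the order of definite matrices of the same sign, and ordered matrices have ordered eigenvalues. This proves (i) and (ii).

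For (iii), direct integration or a geometric series gives $M_\infty^\bullet=\Omega^\bullet\Lambda$, and clearly $0\prec M_\infty^\bullet\prec\Lambda$. The matrix $E_0^{-1}+M_\infty^\bullet$ is positive definite in case (i). It is negative definite in case (ii), since $0\prec-E_0\prec C_\pi$ gives $E_0^{-1}\prec-\Lambda$. Hence \eqref{eq:gauss} yields $\|E_n\|=O(e^{-t(1+2\lambda)})$, and the KL divergence to $\pi$ is
\[
\tfrac12\varepsilon_n^\top\Lambda\varepsilon_n+\tfrac12\big(\mathrm{Tr}(\Lambda E_n)-\log\det(I+\Lambda E_n)\big)
=\tfrac12\varepsilon_n^\top\Lambda\varepsilon_n+O(\|E_n\|^2)
=\tfrac\lambda2e^{-2t(1+\lambda)}\big(|z^\bullet|^2+o(1)\big).\qedhere
\]
\end{proof}

\section{Herbst's argument and convergence speed of W-FR}\label{sec:general}

The covariance condition of \cite{CP} on a density $\nu$ reads
\begin{equation}\label{eq:cov}
\Cov_{\pi[p\,g(\nu)]}\big(g(\nu),|\nabla g(\nu)|^2\big)<0\qquad\text{for all }p\in[0,1],
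\end{equation}
where $\pi[p\,g(\nu)]\propto\nu^p\pi^{1-p}$. As noticed there, it expresses a monotonicity, because
\begin{equation}\label{eq:tilt}
\frac{d}{dp}\E_{\pi[pw]}h=\Cov_{\pi[pw]}(w,h).
\end{equation}

\begin{assumption}\label{ass:cov}
Condition \eqref{eq:cov} holds along the first $n_m\geq 1$ steps, that is, for $\nu=T_s\nu_n$ with $0\le s\le\gamma$ and $0\le n<n_m$.
\end{assumption}

This is \cite[Assumption 4]{CP} as it is used in that paper. It is displayed there for a single step, but the proof of \cite[Proposition 4.2]{CP} integrates it over $s\in(0,\gamma]$, imposes it again at each iterate, and applies it at $s=0$ for the one-step comparison. No case of the decay bound is lost by this reading: Appendix~\ref{app:nocov} shows that under the convexity hypotheses of \cite{CP}, that bound holds with no covariance condition at all.

\begin{proposition}\label{prop:main}
\textbf{Acceleration of W-FR.} Let Assumption~\ref{ass:lsi} hold.
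\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:cov}, $J(\nu_n)\le J(\mu_0)\,e^{-n\gamma(2\alpha+1)}$ for $1\le n\le n_m$. In particular, for any $0<c<\alpha\gamma/(e^\gamma-\gamma-1)$,
\begin{equation}\label{eq:CPbound}
J(\nu_n)<J(\mu_0)\,e^{-n\gamma(\alpha+1)-c(e^\gamma-\gamma-1)} .
\end{equation}
\item If $\mu_0$ satisfies \eqref{eq:cov}, there is $\gamma^*>0$ such that $J(\nu_1)<J(\mu_\gamma)$ for all $\gamma\in(0,\gamma^*)$.
\end{enumerate}
\end{proposition}

Taking for $\alpha$ the strong convexity constant of $V_\pi$, \eqref{eq:CPbound} and (ii) are the two conclusions of \cite[Proposition 4.2]{CP}.

\begin{proof}
(i) Let $\rho=\nu_n$ with $n<n_m$. By induction we may assume $J(\rho)<\infty$. With $v_s=\log P_s(\rho/\pi)$ and $\theta=e^{-s}$, define
\[
\psi(p)=\log\E_\pi e^{pv_s},\qquad F(p)=\E_{\pi[pv_s]}|\nabla v_s|^2,\qquad K(s)=\psi'(\theta)-\psi'(0).
\]
Primes denote derivatives in $p\in[0,1]$. Lemma~\ref{lem:diff} shows that $K$ is locally absolutely continuous on $(0,\gamma]$ and that, for almost every $s$, $F$ is finite and we may differentiate in $s$ under the integral sign.

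By \eqref{eq:J} and the convexity of $\psi$,
\begin{equation}\label{eq:K}
e^{s}J(T_s\rho)=K(s)\le\psi'(1)-\psi'(0)=J(S_\W(s,\rho))\le J(\rho).
\end{equation}
Since $g(T_s\rho)$ equals $\theta v_s$ up to a constant, \eqref{eq:cov} and \eqref{eq:tilt} say that \emph{$F$ decreases on $[0,\theta]$}.

\emph{Herbst's argument.} The LSI for $\pi$ gives
\[
\Big(\frac{\psi(p)}{p}\Big)'=\frac{\KL(\pi[pv_s]\,\|\,\pi)}{p^2}\le\frac{F(p)}{2\alpha}.
\]
As $\psi(p)/p\to\psi'(0)$ when $p\downarrow0$, it follows that
\begin{equation}\label{eq:herbst}
K=\theta\,(\psi/p)'(\theta)+\int_0^\theta(\psi/p)'\,dp\le\frac{\theta}{2\alpha}\big(F(\theta)+F(0)\big).
\end{equation}

\emph{Dissipation.} Integrating by parts in \eqref{eq:v} gives $\partial_s\psi=p(1-p)F$, the identity familiar from hypercontractivity and the decay of R\'enyi divergences \cite{Gross,CLL}. Using $\psi''\ge0$, $F'(\theta)\le0$ and $F(\theta)\le F(0)$, we get
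\begin{align*}
\frac{dK}{ds}&=(1-2\theta)F(\theta)+\theta(1-\theta)F'(\theta)-F(0)-\theta\psi''(\theta)\\
&\le-\theta\big(F(\theta)+F(0)\big)\le-2\alpha K,
\end{align*}
where the last step is \eqref{eq:herbst}. By Gr\"onwall's lemma and \eqref{eq:K}, $K(\gamma)\le e^{-2\alpha(\gamma-s)}J(\rho)$ for $0<s<\gamma$. Letting $s\downarrow0$ gives $J(\nu_{n+1})\le e^{-\gamma(2\alpha+1)}J(\nu_n)$, and the first bound follows. It implies \eqref{eq:CPbound}, because \eqref{eq:cov} forces $\mu_0\ne\pi$.

(ii) Take $\rho=\mu_0$ and $g=g(\mu_0)$. Put $h=e^{-\gamma}(v_\gamma-u_\gamma)$. By \eqref{eq:J} and the mean value theorem, for some $w$ on the segment from $e^{-\gamma}u_\gamma$ to $e^{-\gamma}v_\gamma$,
\[
J(\nu_1)-J(\mu_\gamma)=\Cov_{\pi[w]}(w,h)+\E_{\pi[w]}h-\E_\pi h .
\]
Lemma~\ref{lem:error} gives $w=g+o(1)q$ on the whole segment and $2h/\gamma^2=|\nabla g|^2+o(1)q$. Since $e^{\kappa q}$ is integrable under $\mu_0$ and $\pi$, dominated convergence justifies the differentiation for small $\gamma$ and yields
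\[
\lim_{\gamma\downarrow0}\frac{J(\nu_1)-J(\mu_\gamma)}{\gamma^2/2}=F'(1)+F(1)-F(0),\qquad F(p)=\E_{\pi[pg]}|\nabla g|^2 .
\]
This is the second-order coefficient found in \cite{CP}. It is negative because $F'<0$ on $[0,1]$.
\end{proof}

\section{Conclusion \& Future Work}

For Gaussians, the effect of splitting is determined by whether the W clock runs ahead of the FR clock or behind it. For general targets, the monotonicity of the single function $F$ gives both the decay bound and the one-step gain, with no use of log-concavity. The covariance condition remains a hypothesis. It is verified for certain Gaussian pairs and certain symmetric one-dimensional pairs in \cite[Appendix C]{CP}, and it would be useful to know wider classes in which it persists along the scheme.

\appendix

\section{Regularity}\label{app:reg}

Fix smooth compactly supported cutoffs $\chi_k=\chi(\cdot/k)\uparrow1$, with $\chi\ge0$ equal to $1$ near the origin. As $\nabla V_\pi$ grows at most linearly, $\cL\chi_k\to0$ pointwise and boundedly.

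\subsection{Differentiation under the integral sign}

\begin{lemma}\label{lem:diff}
Let $J(\rho)<\infty$, $f_s=P_s(\rho/\pi)$ and $\rho_s=\pi f_s$. Then $J(\rho_s)\le J(\rho)$. Let $\Phi(s,y)$ be one of $\Phi_0=(y-1)\log y$, $\log y$, $y^p$ or $y^p\log y$, where $p\in(0,1)$ is fixed or $p=e^{-s}$. Then $\E_\pi\Phi(s,f_s)$ is locally absolutely continuous for $s>0$, with derivative $\E_\pi[\partial_s\Phi-\partial_y^2\Phi\,|\nabla f_s|^2]$. In particular, for almost every $s$,
\begin{equation}\label{eq:debruijn}
-\frac{d}{ds}J(\rho_s)=\E_\pi\big[(1+f_s)|\nabla\log f_s|^2\big]=\cI(\pi\|\rho_s)+\cI(\rho_s\|\pi)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
We have $J(\rho_s)=\E_\pi\Phi_0(f_s)$ with $\Phi_0\ge0$ convex, so the first claim is Jensen's inequality. Since $\partial_sf=\cL f$ classically for $s>0$,
\[
\frac{d}{ds}\E_\pi[\chi_k\Phi]=\E_\pi\big[\Phi\,\cL\chi_k+\chi_k(\partial_s\Phi-\partial_y^2\Phi\,|\nabla f_s|^2)\big].
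\]
Integrate over a compact interval of $(0,\infty)$ and let $k\to\infty$. For $\Phi_0$, the gradient term converges by monotone convergence, and its limit is finite because the other terms are bounded. The remaining cases follow by dominated convergence, as $|\Phi|+|\partial_s\Phi|\le C(1+\Phi_0)$ and $|\partial_y^2\Phi|\le C(y^{-1}+y^{-2})=C\Phi_0''$ on that interval.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}

\emph{First expansion.} Let $dX_t=-\nabla V_\pi(X_t)\,dt+\sqrt2\,dB_t$ with $X_0=x$, so that $e^{v_t(x)}=\E e^{g(X_t)}$. For small $t$, Gr\"onwall's lemma gives $\nabla_xX_t=I+O(t)$ and $|X_t-x|\le C(t\sqrt q+\sup_{s\le t}|B_s|)$. Hence, for a small fixed $a>0$ and all small $t$, the variable $\xi=a|X_t-x|^2/t$ satisfies
\[
\E e^{2\xi}\le e^{Cq},\qquad |g(X_t)|\le Cq+\xi .
\]
Let $\tilde\E$ be the expectation reweighted by $e^{g(X_t)}$. Two uses of Jensen's inequality give $\tilde\E\xi\le\log\E e^{\xi+g(X_t)}-\E g(X_t)\le Cq$, so $\tilde\E|X_t-x|\le C\sqrt{tq}$. The same bounds allow differentiation in $x$ under $\E$. As $\nabla g$ is Lipschitz,
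\begin{equation}\label{eq:grad}
\nabla v_t=\tilde\E\big[(\nabla_xX_t)^\top\nabla g(X_t)\big]=\nabla g+O(\sqrt{tq}).
\end{equation}
Together with $v_t(0)\to g(0)$, this gives $v_t=g+o(1)q$.

\emph{A comparison principle.} Put $\cD w=\partial_tw-\cL w-e^{-t}|\nabla w|^2$. Suppose that $w_1,w_2$ are continuous on $[0,t_0]\times\R^d$, classical for $t>0$ and equal at $t=0$. We claim that
\begin{equation}\label{eq:comp}
\cD w_1\le0\le\cD w_2\quad\text{and}\quad\E_\pi\exp(e^{-t}w_1)\le1\qquad\Longrightarrow\qquad w_1\le w_2 .
\end{equation}
Indeed, $y_i=\exp(e^{-t}w_i)$ satisfies $(\partial_t-\cL)y_i+y_i\log y_i=e^{-t}y_i\,\cD w_i$. Let $\delta=(y_1-y_2)_+$. By Kato's inequality and the superadditivity of $y\log y$, in the sense of distributions,
\[
(\partial_t-\cL)\delta\le-\delta\log\delta\le\omega(\delta),\qquad \omega(y):=y\log(1+1/y).
\]
The function $\omega$ is increasing and concave. Testing against $\chi_k\pi$ and letting $k\to\infty$ shows that $m(t)=\E_\pi\delta_t\le1$ obeys $m(t)\le\int_0^t\omega(m(s))\,ds$. Since $\int_0^1dy/\omega(y)=\infty$, Osgood's lemma gives $m=0$.

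\emph{Second expansion.} Fix $\epsilon>0$. The gradient of $|\nabla g|^2$ is $O(\sqrt q)$. Mollifying therefore gives a smooth $G\ge0$ within $\epsilon q$ of $|\nabla g|^2$, with first and second derivatives $O(\sqrt q)$. For $\varphi_\pm=G\pm2\epsilon q$, equations \eqref{eq:v} and \eqref{eq:grad} give
\[
\cD\big(v-\tfrac12t^2\varphi_\pm\big)=(1-e^{-t})|\nabla v|^2-t\varphi_\pm+O(t^2q)=t\big(|\nabla g|^2-\varphi_\pm+o(1)q\big).
\]
For small $t$ this is negative for $\varphi_+$ and positive for $\varphi_-$, while $\cD u=0$. The integral bound in \eqref{eq:comp} holds for $u$ because $e^{-t}u_t\le g(\mu_t)$. It holds for $v-\frac12t^2\varphi_+\le v$ by Jensen's inequality. Thus $\frac12t^2\varphi_-\le v_t-u_t\le\frac12t^2\varphi_+$ for small $t$. Both $\varphi_\pm$ lie within $3\epsilon q$ of $|\nabla g|^2$, and $\epsilon$ is arbitrary. \qed

\section{The decay bound without the covariance condition}\label{app:nocov}

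Let $R=\frac14|\nabla V_\pi|^2-\frac12\Delta V_\pi$.

\begin{proposition}\label{prop:nocov}
Let Assumption~\ref{ass:lsi} hold with $\mu_0\ne\pi$. Suppose that $V_\pi$ is $\alpha$-strongly convex, $V_0-\frac12V_\pi$ is strongly convex, and $R+b^2|x|^2$ is convex for some $b>0$ with
\begin{equation}\label{eq:step}
2b\gamma\le\arctan\frac{(e^\gamma-1)\alpha}{2b}.
\end{equation}
Then \eqref{eq:CPbound} holds for all $n\ge1$, with some $c>0$ independent of $n$.
\end{proposition}

The conditions of \cite[Proposition 4.1]{CP} imply these convexity and step size hypotheses. There, $V_0-\frac{1+\delta}2V_\pi$ is strongly convex for some $\delta>0$, $R+V_\pi$ is $\alpha_h$-strongly convex, and $\nabla^2V_\pi\preceq L_\pi I$. If $\alpha_h\ge L_\pi$, then $R$ is convex and any small $b$ works. Otherwise take $b^2=(L_\pi-\alpha_h)/2$. In that case \cite{CP} requires $\gamma$ to lie below the positive fixed point of the concave map $t\mapsto\frac1{2b}\arctan\frac{(1-e^{-t})\alpha}{2b}$, which gives \eqref{eq:step}.

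The proof follows the strategy of \cite{CP2}, where the Riccati bound below appears. The contraction of $J$ by the FR flow is known from \cite{Carrillo}.

\begin{proof}
For $\sigma\in\R$, call $h$ $\sigma$-log-concave if $he^{\sigma|x|^2/2}$ is log-concave. We show by induction that $h=\nu_n/\sqrt\pi$ is $\sigma_0$-log-concave for some $\sigma_0>0$ depending on $n$. For $n=0$ this is assumed.

Let $\rho_s=S_\W(s,\nu_n)$. Since $h\in L^2(\R^d)$ and $R$ is continuous and bounded below, Trotter's product formula gives
\[
\rho_\gamma/\sqrt\pi=e^{\gamma(\Delta-R)}h=\lim_{N\to\infty}\big(e^{-\epsilon R}e^{\epsilon\Delta}\big)^Nh\quad\text{in }L^2,\qquad\epsilon=\gamma/N .
\]
Marginals of log-concave functions are log-concave \cite{Prekopa}. Completing the square, each factor therefore changes $\sigma$ to $\sigma/(1+2\epsilon\sigma)-2\epsilon b^2$, provided $1+2\epsilon\sigma>0$. This is a consistent one-step scheme for $\dot\sigma=-2(\sigma^2+b^2)$. By \eqref{eq:step} the solution exists on $[0,\gamma]$, so the scheme converges to it. Passing to an almost everywhere convergent subsequence, the continuous function $\rho_\gamma/\sqrt\pi$ is $\sigma_\gamma$-log-concave with
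\[
\sigma_\gamma=b\tan\big(\arctan(\sigma_0/b)-2b\gamma\big)>-b\tan(2b\gamma)\ge-(e^\gamma-1)\alpha/2 .
\]
Now $\nu_{n+1}/\sqrt\pi\propto(\rho_\gamma/\sqrt\pi)^{e^{-\gamma}}(\sqrt\pi)^{1-e^{-\gamma}}$ has parameter $e^{-\gamma}\sigma_\gamma+(1-e^{-\gamma})\alpha/2>0$, which completes the induction.

Thus $\nu_n$ is $\frac\alpha2$-strongly log-concave and has LSI constant at most $2/\alpha$. For $\alpha$-strongly convex $V_\pi$, the W flow takes a law with LSI constant $\ell$ to one with constant at most $e^{-2\alpha s}\ell+(1-e^{-2\alpha s})/\alpha$; see \cite[Theorem 4.1]{CM} or \cite[Lemma 16]{LMW}. Hence $\pi$ and every $\rho_s$ have constant at most $2/\alpha$, and \eqref{eq:debruijn} gives $J(\rho_\gamma)\le e^{-\alpha\gamma}J(\nu_n)$.

By \eqref{eq:K}, $J(\nu_{n+1})\le e^{-\gamma}J(\rho_\gamma)$. This is strict unless $\rho_\gamma=\pi$, since $\psi$ is otherwise strictly convex. So $J(\nu_{n+1})\le e^{-\gamma(\alpha+1)}J(\nu_n)$ for all $n$, and in either case the inequality is strict at $n=0$ because $J(\mu_0)>0$. Any sufficiently small $c>0$ now gives \eqref{eq:CPbound} for all $n\ge1$.
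\end{proof}

\end{document}
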